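# On the complexity of steepest descent with the best possible linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one objective function, in a fixed number of variables, can make steepest descent slow for every linesearch, including one that knows the whole function. Objectives are bounded below and have a Lipschitz gradient, and steplengths are nonnegative. In two variables, six well-chosen steps always reach a gradient of norm at most $\epsilon$, however small $\epsilon$ is, and five may not. Ten are enough if no step may increase the objective. In three variables there is no such bound. For each small $\epsilon$ we construct a function on which all steplengths satisfying a fixed sufficient-decrease condition require a multiple of $\epsilon^{-2}$ iterations. This order is optimal, and the condition covers the exact, Armijo, Goldstein and Wolfe rules. Other three-dimensional examples require a multiple of $\epsilon^{-1}$ iterations for all steps that stay in the initial level set, and a multiple of $\log(1/\epsilon)$ for unrestricted steps.

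## 1 Introduction

Steepest descent finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations (Nesterov, 2004). Cartis, Gould and Toint (2010) showed with a function of one variable that this exponent is sharp for an inexact linesearch. A longer step solves that example at once, so Cartis, Gould and Toint (2012) added a second variable and built a corridor in which the exact linesearch zigzags. A better choice of steplengths may in turn escape the corridor. Does this contest end? That is, does some example in a fixed dimension resist *all* linesearches, and how many variables does it need?

Known lower bounds do not answer this question. The chain function of Carmon, Duchi, Hinder and Sidford (2020) resists all steplengths, but its dimension grows like $\epsilon^{-2}$. In fixed dimension, the exponent two has been established for arbitrary algorithms by Zhou, Liu and Suzuki (2026) in seven or more variables. Ou, Paudice and Wang (2027) obtain it, up to logarithms, in six, and in four for deterministic algorithms. These results count evaluations, and rest on hiding part of the function. They say nothing about steplengths computed at no cost from complete information.

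On the positive side, it is classical that $n$ steps minimize a strictly convex quadratic in $n$ variables if their lengths are the reciprocals of the Hessian's eigenvalues. Yuan (2006) gave a practical rule that terminates for $n=2$. Mudrik, Kaminer and Khargonekar (2026) study termination beyond quadratics for methods that combine all past gradients. He and Jiang (2026) reach $O(\epsilon^{-7/4})$ by steplengths alone when the Hessian is also Lipschitz.

We show that the picture changes between two and three variables. The worst-case number of iterations, for the best admissible steplengths and small $\epsilon$, is as follows.

| Admissible steps | $n=2$ | $n\ge3$ |
|---|---|---|
| all nonnegative steplengths | exactly $6$ | at least $c\log(1/\epsilon)$ |
| steps that do not increase $f$ | between $6$ and $10$ | at least $c\,\epsilon^{-1}$ |
| steps with sufficient decrease | not determined | of exact order $\epsilon^{-2}$ |

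The planar bounds are existence results. Finding the steps is costly, since any algorithm needs a multiple of $1/\epsilon$ evaluations in the plane (Hollender and Zampetakis, 2023). The last entry may be compared with the randomized evaluation complexity in three variables, whose exponent is $(\sqrt{13}-1)/2\approx1.30$ (Ou et al., 2027). Even a free and perfect sufficient-decrease linesearch therefore leaves steepest descent polynomially behind.

Section 2 gives the assumptions and Section 3 treats the plane. The main three-dimensional example is built in Section 4 and verified in Section 5. Section 6 deals with unrestricted steps in three variables, and Section 7 concludes.

## 2 The steepest-descent method with free steplengths

To minimize $f:\mathbb R^n\to\mathbb R$ from a given $x_0$, we consider all sequences
$$x_{k+1}=x_k-t_kg_k,\qquad t_k\ge0, \tag{2.1}$$
where $g=\nabla f$ and $g_k=g(x_k)$. The *ray* of $x$ is $\{x-tg(x):t\ge0\}$. A point is *$\epsilon$-stationary* if $\|g(x)\|\le\epsilon$, in the Euclidean norm. We use the assumptions of Cartis et al. (2012).

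**AF.0** $f_{\rm low}=\inf f$ is finite.

**AF.1** $f$ is of class $C^1$.

**AF.2** $g$ has a global Lipschitz constant $L>0$.

A *descent step* is one with $f(x_{k+1})\le f(x_k)$. Given $\eta\in(0,\frac12]$, a step gives *sufficient decrease* if
$$f(x_k)-f(x_{k+1})\ge\eta\min[t_k,1/L]\,\|g_k\|^2. \tag{2.2}$$
The Armijo inequality with parameter $\eta$ implies (2.2), so the Goldstein and Wolfe rules are included. Under AF.2, $f$ decreases along the ray for $t<1/L$, and
$$f(x-g(x)/L)\le f(x)-\|g(x)\|^2/(2L). \tag{2.3}$$
Exact linesearches thus also satisfy (2.2), whether they return the first local minimizer or a global one. So does $t_k=1/L$, which reaches an $\epsilon$-stationary point within $\lceil2L(f(x_0)-f_{\rm low})/\epsilon^2\rceil$ iterations. This upper bound therefore applies to every entry of the table.

We call $(f,x_0)$ *normalized* if $f$ is $C^\infty$, has bounded level sets, satisfies AF.2 with $L=1$, and $f(x_0)-f_{\rm low}\le1$. A normalized example in three variables gives one in any $n>3$: add half the sum of the squares of the new variables and start them at zero.

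## 3 Why two variables are not enough

Let $n=2$ and $\epsilon>0$. Assume AF.0 and AF.1, and place the origin at an $\epsilon$-stationary point. One exists, as is seen by minimizing $f(x)+\epsilon\|x\|$. We shall show that, as long as the origin cannot be hit, each step widens the range of available directions by almost a right angle. Penalizing by a distance is the device of Ekeland (1974). Locating by minimization the place where descent leaves a region is in the spirit of Vavasis (1993) and Bubeck and Mikulincer (2024).

We use polar coordinates $(r,\theta)$ with $\theta\in\mathbb R$, that is, we work on the universal cover of the punctured plane. Rays are lifted to the cover, and a lifted point is called reachable when its projection is.

A point $y$ is *regular* if $\|g(y)\|>\epsilon$ and its ray misses the origin. The angle $\alpha_y$ from the outward radial direction to $-g(y)$ then lies in $(-\pi,\pi)$ and is continuous in $y$. So is the *heading* $\psi_y=\theta_y+\alpha_y$. If the ray of $y$ meets the closed disc of radius $r$ about the origin, it leaves this disc at the angle
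$$\Theta_y(r)=\psi_y-\arcsin\Big(\frac{r_y\sin\alpha_y}{r}\Big). \tag{3.1}$$
More generally, the half-line from $y$ at an angle $\beta\in(-\pi,\pi)$ to the radial direction leaves the disc of radius $r\ge r_y$ at the angle
$$\Gamma_{y,\beta}(r)=\theta_y+\beta-\arcsin\Big(\frac{r_y\sin\beta}{r}\Big). \tag{3.2}$$
Differentiation shows that (3.2) is strictly increasing in $\beta$ for $r>r_y$. By continuity it is nondecreasing for $r=r_y$.

For $\delta\in(0,\pi/4)$, set
$$\gamma=\tfrac\pi2-\delta,\qquad u=f+(\epsilon\sin\delta)\,r .$$

**Lemma 3.1** Let $P$ be a connected set of regular points whose rays all meet the closed disc of radius $R>0$. Let $a,b\in P$ satisfy $\Theta_a\le\Theta_b$ on $[R,\infty)$, and define
$$\Sigma=\{(r,\theta):r\ge R,\ \Theta_a(r)\le\theta\le\Theta_b(r)\}.$$

(i) Each point of $\Sigma$ lies on the ray of a point of $P$.

(ii) Let $y\in\Sigma$ be regular. Suppose that $u$ has a nonnegative slope at $y$ along every straight segment that starts at $y$, lies in $\Sigma$ and has increasing radius. Then either
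$$\theta_y=\Theta_b(r_y),\qquad\psi_y\ge\psi_b+\gamma,\qquad\Theta_y\ge\Theta_b\ \text{ on }[r_y,\infty), \tag{3.3}$$
or
$$\theta_y=\Theta_a(r_y),\qquad\psi_y\le\psi_a-\gamma,\qquad\Theta_y\le\Theta_a\ \text{ on }[r_y,\infty). \tag{3.4}$$

(iii) The function $u$ attains its minimum on $\Sigma$. If $\Theta_b-\Theta_a\ge2\pi$ on $[R,\infty)$, no minimizer is regular.

**Proof.** For (i), apply the intermediate value theorem to $y\mapsto\Theta_y(r)$ on $P$.

For (ii), define $\beta_+$ as follows. If $\theta_y=\Theta_b(r_y)$, let $\beta_+=\psi_b-\theta_y\in[-\frac\pi2,\frac\pi2]$, so that $\Theta_b=\Gamma_{y,\beta_+}$ on $[r_y,\infty)$. Otherwise let $\beta_+=\frac\pi2$. Define $\beta_-$ in the same way from $a$, with default value $-\frac\pi2$. The monotonicity of (3.2) gives $\beta_-\le\beta_+$. It also shows that, for each $\beta\in[\beta_-,\beta_+]$, a short segment from $y$ at the angle $\beta$ lies in $\Sigma$. The radius increases along this segment, and therefore
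$$\|g(y)\|\cos(\alpha_y-\beta)\le\epsilon\sin\delta\cos\beta\qquad(\beta_-\le\beta\le\beta_+). \tag{3.5}$$
Hence $\cos(\alpha_y-\beta)<\cos\gamma$ for all these $\beta$, so that $\alpha_y>\beta_++\gamma$ or $\alpha_y<\beta_--\gamma$.

Consider the first case. If $\theta_y\ne\Theta_b(r_y)$, then $\beta_+=\frac\pi2$ and $\alpha_y\in(0,\pi)$, while (3.5) at $\beta=\frac\pi2$ gives $\sin\alpha_y\le0$. This is impossible. Thus $\theta_y=\Theta_b(r_y)$, and (3.3) follows from $\alpha_y>\beta_++\gamma$ and the monotonicity of (3.2). The second case gives (3.4) by symmetry.

For (iii), note that $\Sigma$ is closed, $\theta$ is bounded on it, and $u\to\infty$ with $r$. If $\Theta_b-\Theta_a\ge2\pi$, then $\Sigma$ projects onto $\{r\ge R\}$. At a minimizer, $\nabla u=\mu e_r$ with $\mu\ge0$, where $e_r$ is the outward radial unit vector. Thus $g=(\mu-\epsilon\sin\delta)e_r$. Either $\|g\|\le\epsilon$, or $-g$ points at the origin. □

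**Theorem 3.2** Let $n=2$ and suppose that AF.0 and AF.1 hold. For all $x_0$ and $\epsilon>0$, some sequence (2.1) reaches an $\epsilon$-stationary point in at most six steps.

**Proof.** Suppose not. Then every point reachable in five steps is regular.

We first show that two headings on the ray of $x_0$ differ by more than $\pi/2$. For this paragraph, take Cartesian coordinates in which this ray is $\{(s,0):s\ge0\}$, and measure headings from it. Their absolute values have supremum at least $\pi/2$, since otherwise $f$ would decrease along the ray at a rate bounded away from zero. If the claim fails, we may therefore assume that all headings lie in $[0,\frac\pi2]$ and that the heading is $\pi/4$ at some $(s_1,0)$. In particular $f\le f(x_0)$ on the ray. Let $C$ be the closed cone with apex $(s_1,0)$ and directions in $[0,\frac\pi4]$. For $q\in C$ other than the apex, the direction from $(s,0)$ to $q$ remains in $[0,\frac\pi4]$ as $s$ runs over $[0,s_1]$, so it equals the heading for some $s$. Hence $C$ is reachable in two steps. Now minimize $f(x)+\frac\epsilon2\|x-(s,0)\|$ over $C$. A minimizer $y$ lies within $2(f(x_0)-f_{\rm low})/\epsilon$ of $(s,0)$, and so is not on the slanted edge when $s$ is large. The direction $-g(y)$ is then feasible for $C$, which forces $\|g(y)\|\le\epsilon/2$. This contradiction proves the claim.

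We thus have a segment $P$ of the first ray, points $a,b\in P$ and $\delta\in(0,\pi/4)$ with $\psi_b-\psi_a>\frac\pi2+3\delta$.

Suppose more generally that $P$ is compact, connected and reachable in $k\le3$ steps, and that $a,b\in P$ have $\psi_b>\psi_a$. By (3.1), Lemma 3.1 applies for large $R$. A minimizer $y$ of $u$ on $\Sigma$ is reachable in $k+1$ steps by (i), hence regular, and satisfies (3.3) or (3.4). In the first case, add to $P$ the part of the ray of $b$ that ends at $y$, and replace $b$ by $y$. In the second case do the same with $a$. The new set is compact, connected and reachable in $k+1$ steps, and $\psi_b-\psi_a$ has grown by at least $\gamma$.

After three such rounds, $P$ is reachable in four steps and $\psi_b-\psi_a>2\pi$. For large $R$, parts (i) and (iii) of the lemma give a point that is reachable in five steps and is not regular, a contradiction. □

**Theorem 3.3** There are a normalized pair $(f,x_0)$ with $n=2$ and an $\epsilon_0>0$ such that $\|g_k\|\ge\epsilon_0$ for $k\le5$ and every sequence (2.1).

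**Proof.** Let $\phi$ be smooth, positive and $2\pi$-periodic, with $\phi(\theta)=e^{-50\theta}$ on $[-\frac12,\frac{11}2]$. Let $f_0=r\phi(\theta)$ for $r\ge\frac14$, extended smoothly to the plane. Its Hessian is bounded, and $\|\nabla f_0\|\ge\min\phi$ for $r\ge\frac14$. In the sector
$$\Omega=\{r\ge\tfrac12,\ -\tfrac1{10}\le\theta\le5\},$$
the vector $-\nabla f_0$ makes the angle $\frac\pi2+\arctan\frac1{50}$ with the radial direction.

We modify $f_0$ near $x_0=(1,0)$ so that the first step is radial. Take a smooth compactly supported function $\xi$ with $\xi(0)=0$ and $\xi'\le1=\xi'(0)$. Take also a smooth $\chi$ with values in $[0,1]$, supported in the unit disc and equal to one near its centre. With $d=(2,-50)$ and a small $\nu>0$, set
$$f(x)=f_0(x)-\nu\,\xi\big(\langle d,x-x_0\rangle/\nu\big)\,\chi\big((x-x_0)/\sqrt\nu\big).$$
Then $-g(x_0)=(1,0)$. On the disc $D$ of radius $\sqrt\nu$ about $x_0$,
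$$-g=\big(2\sigma-1,\ 50(1-\sigma)\big)+O(\sqrt\nu),\qquad\sigma=\xi'\chi\le1.$$
The leading term has norm at least $\frac12$ and argument in $[0,\frac\pi2+\frac1{25}]$. For small $\nu$, therefore, $|\theta|\le\frac1{20}$ and $-\frac1{20}\le\alpha\le\frac\pi2+\frac1{20}$ on $D$, and $\|g\|$ is bounded away from zero on $\{r\ge\frac12\}$.

The point $x_1$ has $\theta=0$ and $r\ge1$. A step from a point of $\Omega$ takes the polar angle to a value between $\theta$ and $\theta+\alpha$, and multiplies $r$ by at least $\cos\frac1{20}$. The angle can decrease only on a step from $D$, and then remains at least $-\frac1{10}$. Since $3(\frac\pi2+\frac1{20})<5$, the points $x_1,\dots,x_4$ lie in $\Omega$, and $x_5$ has $r\ge\frac12$. Multiplying $f$ by a small constant normalizes the example. □

The steps of Theorem 3.2 may climb very high. We can avoid this by moving outwards only along sets on which $f$ does not rise.

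**Theorem 3.4** Let $n=2$ and suppose that AF.0–AF.2 hold. For all $x_0$ and $\epsilon>0$, at most ten descent steps reach an $\epsilon$-stationary point. If $\{x:f(x)\le f(x_0)\}$ is bounded, at most ten descent steps reach a point where $g=0$.

**Proof.** Place the origin at a point where $f\le f_{\rm low}+\epsilon^2/(2L)$. By (2.3), this point is $\epsilon$-stationary, and it is lower than every point that is not. In this proof, "reachable" refers to descent steps. If the first assertion fails, every point reachable in nine steps is regular. Fix $\delta=\pi/14$.

A *state of order $j$* consists of a connected set $P$, reachable in $j+1$ steps, and points $x,a,b\in P$ such that:

- $f\ge f(x)$ on $P$;
- Lemma 3.1 applies with $R=r_x$, and $x\in\Sigma$;
- $\psi_b-\psi_a\ge j\gamma$.

In such a state,
$$\text{every }q\in\Sigma\text{ with }u(q)\le u(x)\text{ is reachable in }j+2\text{ steps}. \tag{3.6}$$
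Indeed $r_q\ge r_x$ gives $f(q)\le f(x)$, so the step to $q$ provided by Lemma 3.1(i) is a descent step.

*A state of order zero.* If a point $x$ reachable in one step has $|\alpha_x|\le\frac\pi2$, take $P=\{x\}$. Otherwise we may assume by symmetry that $\alpha_{x_0}>\frac\pi2$. Let $x$ be the point of the first ray nearest to the origin. Along $[x_0,x]$, let $\beta\in[\frac\pi2,\pi)$ be the angle from the radial direction to the direction of this segment.

As long as $f$ has not increased along the segment, its points are reachable in one step. By continuity they satisfy $\frac\pi2<\alpha<\pi$. Then $|\alpha-\beta|<\frac\pi2$ and the slope of $f$ is negative. Hence $f$ decreases on all of $[x_0,x]$.

We have $\alpha=\beta$ at $x_0$ and $\alpha>\beta=\frac\pi2$ at $x$. Let $a$ be the last point of the segment where $\alpha=\beta$, and set $P=[a,x]$ and $b=x$. The ray of a point of $P$ passes the origin at the distance $r\sin\alpha\le r\sin\beta=r_x$. Moreover $\Theta_a=\Gamma_{x,\pi/2}\le\Theta_b$ on $[r_x,\infty)$, with $\Theta_a(r_x)=\theta_x$, and $\psi_b\ge\psi_a$. This is a state of order zero.

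*From order $j\le6$ to order $j+1$.* Consider all pairs $(K,y)$, where $K\subset\Sigma$ is compact and connected, contains $x$ and $y$, and satisfies
$$r\le r_y\quad\text{and}\quad u(y)\le u\le u(x)\qquad\text{on }K.$$
One such pair is $(\{x\},x)$. All the sets $K$ lie in the compact set $\Sigma\cap\{u\le u(x)\}$, and the conditions are preserved by Hausdorff limits. By compactness of the Hausdorff metric, some pair maximizes $r_y$.

By (3.6), $K$ is reachable in $j+2$ steps, so its points are regular. The hypothesis of Lemma 3.1(ii) holds at $y$, since a short segment violating it could be added to $K$ and would increase $r_y$. Replace $P$ by $P\cup K$ and $x$ by $y$. Replace also $b$ by $y$ in case (3.3), or $a$ by $y$ in case (3.4). The inequalities defining $K$ give $f\ge f(y)$ on $K$, and hence on $P\cup K$. All rays from this set meet the disc of radius $r_y$. The remaining properties of a state of order $j+1$ follow from (3.3) or (3.4).

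*Conclusion.* In a state of order seven, $\psi_b-\psi_a\ge3\pi$, so $\Theta_b-\Theta_a\ge2\pi$ by (3.1). A minimizer of $u$ on $\Sigma$ is reachable in nine steps by (3.6), and is not regular by Lemma 3.1(iii). This proves the first assertion.

If the level set is bounded, pad the sequences to ten steps with $t_k=0$, let $\epsilon\to0$, and extract a subsequence along which the iterates converge. The last limit point is stationary. The steplengths before the first stationary limit point converge, and their limits give the required sequence. □

In particular, ten descent steps suffice on the example of Cartis et al. (2012), for every $\epsilon$.

## 4 Constructing a three-dimensional example

The proofs of Section 3 end because the plane closes up after one turn around the origin. A third variable lets us stack successive turns, like the floors of a spiral ramp, with $f$ decreasing along the ramp. If all rays pass the axis on the same side, one step gains less than half a turn. The difficulty is that rays are straight while the ramp is not. We must tilt them so that no admissible step, long or short, lands between two floors.

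We use cylindrical coordinates $(r,\theta,w)$. The example depends on $\lambda\in(0,1]$ and $H>0$. We set
$$h=\nu\sqrt\lambda,\qquad Z=\tfrac{3\pi}2,\qquad\zeta=w/h-\theta,$$
where $\nu\in(0,1]$ is an absolute constant fixed in Lemma 5.2. Choose smooth functions of one variable as follows.

- $\rho(r)=4(r-\frac92)^2$ for $r\ge3$, while $\rho\ge1$ on $[0,3]$ and $\rho$ is constant near zero. Thus $\rho<1$ exactly when $4<r<5$.
- $\chi$ has values in $[0,1]$, is supported in $(3,6)$, and equals one near $[4,5]$.
- $S$ and $T$ are $2\pi$-periodic, with $S(\zeta)=\zeta$ and $T(\zeta)=(Z-\zeta)^2/22$ near $[0,Z]$. This is possible because $Z<2\pi$.
- $\varphi(s)=s-\varphi_0(s-H)$, where $\varphi_0$ is convex, vanishes on $(-\infty,0]$ and has slope two on $[1,\infty)$. Thus $\varphi(s)\le\min[s,H+1]$.

With
$$m(r)=\big(\rho'(r)^2+\lambda^2/r^2\big)^{1/2},$$
we define
$$F=\rho(r)-\lambda\varphi(w/h)+\chi(r)\big[\lambda S(\zeta)+h^2m(r)T(\zeta)\big]. \tag{4.1}$$
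By periodicity, $F$ is a well-defined $C^\infty$ function on $\mathbb R^3$.

The *ramp* $\mathcal R$ is the set of points with $4\le r\le5$ and $w/h\le H$ for which some determination $\theta\in\mathbb R$ of the polar angle gives $\zeta\in[0,Z]$. This determination is unique, and we use it on $\mathcal R$. There,
$$F=\rho(r)-\lambda\theta+\frac{h^2}{22}\,m(r)\,(Z-\zeta)^2, \tag{4.2}$$
and the gradient of $F$ is obtained by differentiating this expression. The first two terms describe a circular valley that descends with $\theta$. The third tilts each ray upwards in proportion to its distance below the ceiling $\zeta=Z$.

The starting point $X_0$ has $r=\frac92$, $\theta=0$ and $\zeta=Z$, so that $F(X_0)=0$.

## 5 Verifying the example

In Lemmas 5.1 and 5.2, $C$ denotes absolute constants.

**Lemma 5.1** The function $F$ has bounded level sets. There are an absolute constant $C_0$ and a constant $L_0\ge1$, depending only on $\nu$, such that $\|\nabla^2F\|\le L_0$ and
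$$F\ge\rho(r)-\lambda\min[w/h,H+1]-C_0\lambda\quad\text{on }\mathbb R^3, \tag{5.1}$$
$$\rho(r)\le F+\lambda\theta\le\rho(r)+C_0\lambda\quad\text{on }\mathcal R. \tag{5.2}$$

**Proof.** On $[3,6]$, $m$ is the norm of the vector $V=(\rho',\lambda/r)$, whose first two derivatives are bounded by $C$. Hence
$$\lambda/6\le m\le C,\qquad|m'|\le C,\qquad|m''|\le\|V'\|^2/m+\|V''\|\le C/\lambda. \tag{5.3}$$
Since $h^2\le\lambda$, both terms in the bracket of (4.1) are $O(\lambda)$, which gives (5.1) and (5.2). The level sets are bounded because $\rho\to\infty$ with $r$, and $\varphi\to-\infty$ at both ends of the line.

For $3\le r\le6$ we have $\|\nabla\zeta\|\le C/h$ and $\|\nabla^2\zeta\|\le C$. The Hessians of $\lambda\varphi(w/h)$ and $\lambda\chi S$ are thus bounded by $C\lambda/h^2=C/\nu^2$. That of $h^2\chi mT$ is bounded by $Ch^2(1/\lambda+1/h+1/h^2)\le C$. Finally, the Hessian of $x\mapsto\rho(r)$ is bounded. □

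The next lemma places no restriction on the steplength.

**Lemma 5.2** For a sufficiently small absolute constant $\nu$, the following holds. Let $X\in\mathcal R$, let $M$ be the norm of the horizontal part of $\nabla F(X)$, and let $X^+=X-t\nabla F(X)$ with $t\ge0$. Write $\ell=tM$. Then
$$M\ge\tfrac{10}{11}m\ge\lambda/6\qquad\text{and}\qquad w^+/h\le\theta+5+\ell/2. \tag{5.4}$$
If moreover $4\le r^+\le5$ and $\theta+\pi+Z\le H$, then $X^+\in\mathcal R$, $\ell\le10$, and
$$0\le\theta^+-\theta\le\min[\pi,\ \pi\ell/8]. \tag{5.5}$$

**Proof.** Differentiating (4.2) gives
$$\partial_rF=\rho'+\frac{h^2m'}{22}(Z-\zeta)^2,\qquad-\partial_\theta F=\lambda-\frac{h^2m}{11}(Z-\zeta),\qquad-\partial_wF=\frac{hm}{11}(Z-\zeta).$$
By (5.3), the horizontal part of $\nabla F$ differs from $(\rho',-\lambda/r)$ by at most $C\nu^2\lambda\le6C\nu^2m$. We fix $\nu$ so that
$$-\partial_\theta F>0\qquad\text{and}\qquad\kappa\stackrel{\rm def}{=}\frac{m}{11M}\in\Big[\frac1{12},\frac1{10}\Big].$$
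Then
$$(w^+-w)/h=\kappa\ell(Z-\zeta), \tag{5.6}$$
and (5.4) follows, using $m\ge\lambda/5$ on $\mathcal R$.

Because $-\partial_\theta F>0$, the ray misses the axis, and the polar angle increases along it by an amount $\Delta\in[0,\pi)$. If $4\le r^+\le5$, then $\ell\le10$, and
$$\ell^2=(r-r^+)^2+4rr^+\sin^2(\Delta/2)$$
gives $\ell\ge8\sin(\Delta/2)\ge8\Delta/\pi$. Set $\theta^+=\theta+\Delta$. By (5.6),
$$\zeta^+=(1-\kappa\ell)\zeta+\kappa\ell Z-\Delta.$$
Since $\kappa\ell\le1$, we obtain $\zeta^+\le Z$ and
$$\zeta^+\ge\ell Z/12-\Delta=\pi\ell/8-\Delta\ge0.$$
Finally, $w^+/h=\theta^++\zeta^+\le H$. □

Consequently, if the iterates from $X_0$ remain in the shell $4\le r\le5$, then
$$X_k\in\mathcal R\quad\text{and}\quad\|\nabla F(X_k)\|\ge\lambda/6\qquad\text{for all }k\le(H-Z)/\pi. \tag{5.7}$$
It remains to confine them to the shell.

**Theorem 5.3** Let $n\ge3$ and $\eta\in(0,\frac12]$. There is a $c>0$, depending only on $\eta$, with the following property. For each sufficiently small $\epsilon$ there is a normalized pair $(f,x_0)$ such that every sequence (2.1) satisfying (2.2) with $L=1$ has $\|g_k\|>\epsilon$ for all $k\le c\,\epsilon^{-2}$.

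**Proof.** Fix $\lambda\le\eta/(10L_0)$, small enough for the absolute conditions used below. Set
$$\delta=7L_0\epsilon/\lambda,\qquad H=\delta^{-2},\qquad f(x)=\delta^2F(x/\delta)/L_0,\qquad x_0=\delta X_0.$$
By Lemma 5.1, $\|\nabla^2f\|\le1$ and $f(x_0)-f_{\rm low}\le\lambda\delta^2(H+1+C_0)\le1$ for small $\epsilon$. The points $X_k=x_k/\delta$ are steepest-descent iterates for $F$. With $t$ denoting the steplength for $F$, condition (2.2) becomes
$$F(X)-F(X^+)\ge\eta\min[t,1/L_0]\,\|\nabla F(X)\|^2. \tag{5.8}$$

Let $E=F+\lambda\theta$ on $\mathcal R$. This is essentially the height above the valley floor, and $E(X_0)=0$. Suppose that $X\in\mathcal R$, $E(X)\le\frac12$ and $\theta+\pi+Z\le H$. We show that $X^+\in\mathcal R$ and $E(X^+)\le\frac12$.

From $F(X^+)\le F(X)\le\frac12-\lambda\theta$, (5.1) and (5.4), we obtain
$$\rho(r^+)\le\tfrac12+\lambda(5+C_0+\ell/2).$$
Also $\ell\le5+r^+\le10+\rho(r^+)$. For small $\lambda$ these inequalities give $\rho(r^+)<1$, so $X^+\in\mathcal R$ by Lemma 5.2. By (5.8),
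$$E(X^+)\le E(X)+\lambda(\theta^+-\theta)-\eta\min[\ell M,\ M^2/L_0].$$

If $E(X)\le\frac13$, then $E(X^+)\le\frac13+\pi\lambda\le\frac12$.

Otherwise (5.2) gives $\rho(r)\ge\frac14$, so that $m\ge|\rho'|=4\sqrt\rho\ge2$ and $M\ge1$. As $\ell\le10$, the minimum above is at least $\ell/(10L_0)$. By (5.5), $\theta^+-\theta\le\ell$. The choice of $\lambda$ then gives $E(X^+)\le E(X)$.

By induction (5.7) holds. Hence $\|g_k\|\ge\delta\lambda/(6L_0)>\epsilon$ for $k\le(\delta^{-2}-Z)/\pi$. □

The function has to depend on $\epsilon$. For a fixed function, the steplength $1/L$ already needs only $o(\epsilon^{-2})$ iterations (Gratton, Sim and Toint, 2024).

Without sufficient decrease, the iterates can keep their height while the floor drops. We then use a single wide valley whose walls exceed $f(x_0)$ along the whole ramp. The result also covers nonmonotone linesearches, such as that of Grippo, Lampariello and Lucidi (1986).

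**Theorem 5.4** Let $n\ge3$. There is an absolute constant $c>0$ with the following property. For each sufficiently small $\epsilon$ there is a normalized pair $(f,x_0)$ such that every sequence (2.1) with $f(x_k)\le f(x_0)$ for all $k$ has $\|g_k\|>\epsilon$ for all $k\le c\,\epsilon^{-1}$.

**Proof.** Take $\lambda=7L_0\epsilon$, $H=1/(2\lambda)$, $f=F/L_0$ and $x_0=X_0$. For small $\epsilon$, (5.1) gives $F>\rho(r)-1$. The pair is therefore normalized, and its initial level set $\{F\le0\}$ lies in the shell. Thus (5.7) applies, and $\|g_k\|\ge\lambda/(6L_0)>\epsilon$ for $k\le(H-Z)/\pi$. □

## 6 Unrestricted steps in three variables

Walls cannot confine steps of arbitrary length. The ramp must now contain entire rays, so we make it a cone.

**Theorem 6.1** Let $n\ge3$. There is an absolute constant $c>0$ with the following property. For each sufficiently small $\epsilon$ there is a normalized pair $(f,x_0)$ such that every sequence (2.1) has $\|g_k\|>\epsilon$ for all $k\le c\log(1/\epsilon)$.

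**Proof.** Consider the points with
$$r>0,\qquad w=r\,z\,e^{2\theta},\qquad e^{-2\pi}\le z\le1,\qquad\theta\in\mathbb R. \tag{6.1}$$
Each of them determines its $\theta$, since adding $2\pi$ to $\theta$ divides $z$ by $e^{4\pi}$. Near these points, let $G=re^{-\theta}-we^{\theta}$. For $\theta\le0$, in the cylindrical frame,
$$-\nabla G=e^{-\theta}(-1,\ q,\ e^{2\theta}),\qquad q=1+ze^{4\theta}\in[1,2]. \tag{6.2}$$

*The set (6.1) contains these rays.* Move by $r\tau(-1,q,e^{2\theta})$ with $\tau\ge0$. The polar angle increases by some $\Delta\in[0,\Delta_*)$, where $\Delta_*=\pi-\arctan q\le\frac{3\pi}4$, and
$$r^+\cos\Delta=r(1-\tau),\qquad r^+\sin\Delta=rq\tau,\qquad w^+=re^{2\theta}(z+\tau).$$
It follows that
$$\frac r{r^+}=\cos\Delta+\frac{\sin\Delta}q\le\sqrt2,$$
and that $z^+=e^{-2\Delta}B(\Delta)$, where
$$B(\Delta)=z\Big(\cos\Delta+\frac{\sin\Delta}q\Big)+\frac{\sin\Delta}q .$$
On $[0,\Delta_*]$ the coefficient of $z$ is nonnegative, so $B\le\cos\Delta+2\sin\Delta\le e^{2\Delta}$. Hence $z^+\le1$.

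On the same interval $B>0$ and $B''=-B$, so $B$ is concave. At the endpoints,
$$B(0)=z\ge e^{-2\pi},\qquad B(\Delta_*)=(1+q^2)^{-1/2}\ge5^{-1/2}\ge e^{2\Delta_*-2\pi}.$$
Thus $B$ dominates the convex function $e^{2\Delta-2\pi}$, and $z^+\ge e^{-2\pi}$. Each step therefore preserves (6.1), increases $\theta$ by less than three, and divides $r$ by at most $\sqrt2$.

*Extension to $\mathbb R^3$.* Fix an integer $N\ge1$. For $r,w>0$ let $\vartheta=\frac12\log(w/r)$. Let $S$ be smooth and $2\pi$-periodic, with $|S|\le4$ and $S(s)=s$ near $[-\pi,0]$. The function
$$\hat\theta=\vartheta-S(\vartheta-\theta)$$
is single-valued, and equals the angle of (6.1) near that set. Put $\hat G=re^{-\hat\theta}-we^{\hat\theta}$, which is positive where $\vartheta\le-3$.

Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-3N-10,-4]$ and supported in $[-3N-11,-3]$, whose derivatives are bounded independently of $N$. Take also a smooth $\omega\ge0$ that vanishes near zero and equals one on $[\frac12,\infty)$. Define
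$$F(x)=\omega(\|x\|)\big[\chi(\vartheta)\hat G(x)+(1-\chi(\vartheta))\|x\|\big],$$
with $\chi(\vartheta)=0$ where $r=0$ or $w\le0$.

The bracket is smooth and positive away from the origin, and homogeneous of degree one. On the unit sphere, $r$ and $w$ are at least $e^{-CN}$ on the support of $\chi(\vartheta)$, where $C$ again denotes absolute constants. The bracket and its first two derivatives are therefore bounded there by $e^{CN}$. Hence $F\ge0$ is smooth, has bounded level sets, and satisfies $\|\nabla^2F\|\le e^{CN}$ everywhere.

Start at $r=2^N$, $\theta=-3N-5$, $z=1$, so that $F(x_0)\le e^{CN}$. By induction, $x_0,\dots,x_N$ satisfy (6.1) with $r\ge1$ and $-3N-5\le\theta\le-5$. Near such points $F=G$, and $\|\nabla F\|\ge1$ by (6.2). The function $f=e^{-CN}F$ gives a normalized pair with $\|g_k\|\ge e^{-CN}$ for $k\le N$. It remains to take the largest $N$ with $e^{-CN}>\epsilon$. □

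## 7 Conclusions

No function of two variables satisfying AF.0–AF.2 is hard for all linesearches: six steps, or ten descent steps, always suffice. Three variables are enough to make the bound $O(\epsilon^{-2})$ sharp simultaneously for all linesearches that give a fixed sufficient decrease, whatever information they use. They also rule out any bound independent of $\epsilon$ for descent steps or unrestricted steps.

Some gaps remain. In a fixed dimension $n\ge3$, we do not know whether the lower bounds of Theorems 5.4 and 6.1 have the right order. In the plane, the optimal number of descent steps lies between six and ten. The steps of Theorem 3.4 need not satisfy (2.2), and we have not determined the planar complexity under that condition.

## References

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *SIAM Journal on Computing*, **53**, 2024.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming, Series A*, **184**, 71–120, 2020.

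C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of the steepest-descent method with exact linesearches. Report NAXYS-16-2012, University of Namur, 2012.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, **47**, 324–353, 1974.

S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124, 2024.

L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, **23**(4), 707–716, 1986.

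C. He and X. Jiang. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

L. Mudrik, I. Kaminer, and P. P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer Academic Publishers, Dordrecht, 2004.

W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, **3**(1), 60–80, 1993.

Y. Yuan. A new stepsize for the steepest descent method. *Journal of Computational Mathematics*, **24**(2), 149–156, 2006.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
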